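# How Large Should the Delay Be? A Sharp Takens Theorem for Conditional Independence Graphs of Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time-delay embedding estimates the conditional independence graph (CIG) of a stationary Gaussian series from the zero blocks of the precision matrix of $d+1$ consecutive observations. Tugnait recently asked how large $d$ must be for this to give the true graph. We answer the question for all series with a nonsingular rational spectrum. If the state dimension is $r$, no edge is missed once $d\ge\lfloor 3r/2\rfloor$, and every smaller delay fails for some three-node series. No delay removes false edges: a generic graphical autoregression produces a complete graph on each connected component, for every $d$. The true graph is encoded in the ranks of the blocks. A non-edge has rank at most $r$, and an edge has nullity at most $3r/2$. The smallest delay at which any rule can identify the graph is exactly $2r$. The rank dichotomy is stable, with bounds that do not depend on the poles, the conditioning or the number of nodes. It persists under a common long-memory filter. With unequal memory parameters, an edge can be invisible at all delays up to any prescribed value, but a normalized statistic still identifies the graph as $d\to\infty$.

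## I. INTRODUCTION

Graphical models describe which components of a multivariate signal interact directly. For a zero-mean stationary Gaussian series $x(t)\in\mathbb R^p$, the standard model is the CIG $\mathcal G=(V,\mathcal E)$, $V=\{1,\dots,p\}$, of Brillinger [2] and Dahlhaus [3]. Nodes $i$ and $j$ are non-adjacent when the entire trajectories of $x_i$ and $x_j$ are independent given the other trajectories. Equivalently, entry $(i,j)$ of the inverse power spectral density (PSD) vanishes identically.

This definition involves infinitely many variables, whereas a time-domain method works with a finite window. Tugnait [1] attaches the window $(x_i(t),\dots,x_i(t-d))$ to node $i$. He joins $i$ and $j$ when the corresponding block $\Omega_d^{(ij)}$ of the window's precision matrix is nonzero. The construction takes its name from Takens' theorem [4], by which $2r+1$ consecutive observations generically embed an $r$-dimensional dynamical system. The corresponding question for graphs, namely how large $d$ must be, is left open in [1, Remark 2]. This paper answers it.

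### A. Related Work

The estimation theory of [1] controls the error in estimating $\Omega_d$, under both short and long memory. Its link to the CIG is the assertion in [1, Remark 2] that a non-edge gives a zero block for every $d$. We show that this assertion is false, even in the limit $d\to\infty$.

That the inverse of a Toeplitz covariance has boundary corrections is classical [5]. For autoregressions, Songsiri, Dahl and Vandenberghe [6] express conditional independence through sums along block diagonals. Basu and Subba Rao [7] encode the graph in an infinite inverse covariance operator and bound the error of finite approximations. Inoue and Yang [8] give local approximations of inverse block Toeplitz matrices for fractional models with a common memory parameter. These works do not determine when a zero block in one finite window certifies a non-edge, and we know of no earlier result that does.

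Several of our tools are borrowed. Gohberg and Kaashoek [9] treat rational Toeplitz systems as boundary value problems, and the nested subspaces in Appendix A are Wong sequences [10]. That $2r$ lags determine a system of dimension $r$ is a basic fact of realization theory [11], [12]. Low-rank comparison with circulants is familiar from preconditioning [13], and qualitative limit theorems for singular values belong to the theory in [14]. The quadrature in Appendix C follows an idea used in [15]. The main new ingredients are a window-shortening argument, which produces the constant $3/2$, and the examples that attain this constant.

### B. Our Contributions

Let $r$ be the state dimension, defined in Sec. III-B.

1. *Missed edges.* Conditional independence in a single window with $d\ge\lfloor3r/2\rfloor$ implies conditional independence of the entire series. The threshold is exact for every $r$, and no genericity is assumed (Theorem 1).
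2. *False edges.* These generically persist at all delays. The sets of delays at which a non-edge is reported correctly are precisely the eventually periodic sets (Theorem 2).
3. *Exact recovery.* The ranks of the blocks identify the graph. The optimal delay over all possible rules is $2r$ (Theorem 3).
4. *Stability.* The normalized singular values of a block reproduce the distribution of the partial coherence, up to a counting error of $2r$ (Theorem 4).
5. *Long memory.* A finite embedding theorem holds for a common memory filter. For unequal memory parameters, no delay depending only on $r$ suffices (Theorem 5).

### C. Notation

We write $m=d+1$ for the window length, $e_j$ for the $j$th coordinate vector, and $w=e^{-\iota2\pi f}$, where $\iota=\sqrt{-1}$. A finite sequence $(y_t)$ is identified with $y(w)=\sum_t y_tw^t$. The superscript $H$ denotes conjugate transpose. A set of nonnegative integers is *eventually periodic* if it differs in finitely many elements from a union of residue classes modulo some integer. Finite sets are included.

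### D. Outline

Sec. II recalls the graphical models, and Sec. III sets up the embedding and the assumptions. Sec. IV lists the edge selection rules that are analyzed in Sec. V. The proofs are in three appendices.

## II. GRAPHICAL MODELS

### A. Multi-Attribute Models for Random Vectors

Let $z_1,\dots,z_p\in\mathbb R^m$ be jointly Gaussian, with precision matrix $\Omega\succ0$ partitioned into $m\times m$ blocks $\Omega^{(ij)}$. The following are equivalent [16]:

- $z_i$ and $z_j$ are independent given the other vectors;
- their conditional cross-covariance is zero;
- $\Omega^{(ij)}=0$.

The *canonical partial correlations* of the pair are the singular values $1>\sigma_1\ge\dots\ge\sigma_m\ge0$ of
$$(\Omega^{(ii)})^{-1/2}\,\Omega^{(ij)}\,(\Omega^{(jj)})^{-1/2}.\tag{1}$$
We use the same definition for complex positive definite matrices.

### B. Time Series Graphical Models

Put $R(\tau)=E\{x(t+\tau)x(t)^\top\}$, and let $S(w)$ be the PSD, with Fourier series $\sum_\tau R(\tau)w^\tau$. The magnitude of the partial coherence is
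$$\rho_{ij}(f)=\frac{|[S^{-1}]_{ij}|}{\sqrt{[S^{-1}]_{ii}[S^{-1}]_{jj}}}.\tag{2}$$
As in [1], [3], we have $\{i,j\}\notin\mathcal E$ iff $\rho_{ij}=0$ almost everywhere. Filtering each component by its own nonvanishing scalar filter leaves (2) unchanged.

## III. TIME-DELAY EMBEDDING

### A. The Window Graph

The covariance of $(x(0),\dots,x(d))$ is the block Toeplitz matrix
$$T_m=T_m(S)=[R(t-s)]_{t,s=0}^{m-1}.$$
Let $\Omega_d=T_m^{-1}$, and let $\Omega_d^{(ij)}$ be its $m\times m$ block for nodes $i$ and $j$. Up to the ordering of coordinates, this is the block used in [1]. The *window graph* has edge set
$$\mathcal E_d=\{\{i,j\}:\ i\ne j,\ \Omega_d^{(ij)}\ne0\}.$$

*Example 1.* Let $x_3,n_1,n_2$ be independent unit white noises, and set $x_k(t)=x_3(t-1)+n_k(t)$ for $k=1,2$. Then $\{1,2\}\notin\mathcal E$. The pair $(x_1(0),x_2(0))$ is independent of the rest of the window, with variances $2$ and covariance $1$. For $t\ge1$, the common input $x_3(t-1)$ lies in the window. Hence $\Omega_d^{(12)}$ has exactly one nonzero entry, equal to $-1/3$, for every $d$. $\square$

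### B. Time Series Model

Our basic assumption is the following.

**(A1)** $S(w)\succ0$ for $|w|=1$, and there are real matrices $A,B,C$, with $A$ of size $r\times r$ and spectral radius less than one, such that
$$R(\tau)=CA^{\tau-1}B,\qquad\tau\ge1.\tag{3}$$

We then say that the *state dimension* is at most $r$. The vector ARMA$(q,q')$ models of [1] satisfy (A1) with $r=p\max(q,q')$. A VAR$(q)$ model is one for which $S^{-1}$ is a positive definite trigonometric polynomial of degree at most $q$.

We use standard facts about the McMillan degree of a rational matrix [11]. It is the sum, over the Riemann sphere, of the highest pole order among all minors. It equals the minimal realization dimension, is subadditive under products, and is preserved by inversion. The poles of a PSD are symmetric about the unit circle. Thus a real rational PSD that is finite and positive definite on the circle satisfies (A1) iff its degree is at most $2r$. In particular, $S^{-1}$ satisfies (A1) with the same $r$ as $S$.

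For long memory we use the ARFIMA model of [1],
$$x_k(t)=(1-L)^{-\delta_k}u_k(t),\qquad 0<\delta_k<\tfrac12,\tag{4}$$
where $L$ is the backward shift and $u$ satisfies (A1). The series $x$ and $u$ have the same CIG.

The following lemma gives a certificate for a non-edge.

*Lemma 1.* Assume (A1). Let $y_t\in\mathbb R^p$ be a nonzero finitely supported sequence. Suppose that, for all $t\in\mathbb Z$, we have $[y_t]_i=0$ and $\sum_sR(t-s)y_s\in\mathbb Re_j$. Then $\{i,j\}\notin\mathcal E$. $\bullet$

*Proof.* We have $S(w)y(w)=c(w)e_j$ for a nonzero rational function $c$. Therefore $0=[y(w)]_i=c(w)[S^{-1}(w)]_{ij}$. $\blacksquare$

## IV. EDGE SELECTION RULES

We compare four rules, each a function of $T_m$.

- The *support rule* of [1] selects $\{i,j\}$ if $\Omega_d^{(ij)}\ne0$.
- The *rank rule* selects $\{i,j\}$ if $\operatorname{rank}\Omega_d^{(ij)}>r$, that is, if $\sigma_{r+1}>0$.
- The *averaging rule* selects $\{i,j\}$ if $m^{-1}\sum_k\sigma_k^2>m^{-1/2}$.
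- The *rectangular rule* selects $\{i,j\}$ if both $H^{(ij)}$ and $H^{(ji)}$ have full column rank.

Here $H^{(ij)}$ has entries $[R(t-s)]_{kl}$. Its rows are indexed by $-r\le t\le2r$ and $k\ne j$, and its columns by $0\le s\le r$ and $l\ne i$. It uses only lags up to $2r$.

Inverting $T_m$ takes $\mathcal O(m^3p^3)$ operations. The rank and averaging rules then take a further $\mathcal O(m^3p^2)$ operations for all pairs.

## V. THEORETICAL ANALYSIS

We begin with the main result, which is proved in Appendix A.

*Theorem 1 (Sharp Embedding Theorem).*

(a) Under (A1), for every edge $\{i,j\}\in\mathcal E$ and every $d\ge0$,
$$\dim\ker\Omega_d^{(ij)}\le\lfloor3r/2\rfloor.\tag{5}$$
In particular, $\mathcal E\subseteq\mathcal E_d$ whenever $d\ge\lfloor3r/2\rfloor$.

(b) For every $r\ge1$ and every $0\le d<\lfloor3r/2\rfloor$, there is a three-node series satisfying (A1) with $\Omega_d^{(12)}=0$ and $\rho_{12}(f)>0$ at every frequency. $\bullet$

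*Remark 1.* Part (a) applies to every conditional independence statement. Let $I,J,Z\subset V$ be disjoint and let $d\ge\lfloor3r/2\rfloor$. If the windows of $x_I$ and $x_J$ are independent given the window of $x_Z$, then the same holds for the entire trajectories. Indeed, for $i\in I$ and $j\in J$, the subseries on $\{i,j\}\cup Z$ satisfies (A1) with the same $r$. So every conditional cross-spectrum given $x_Z$ vanishes. $\square$

We next consider the reverse inclusion. For a graph $G$ and $q\ge1$, let $\mathcal P_q(G)$ be the set of VAR$(q)$ models whose inverse PSD vanishes on the non-edges of $G$. In the free coefficients of $S^{-1}$, this is a nonempty open convex set.

*Theorem 2 (False Edges).*

(a) For Lebesgue-almost every model in $\mathcal P_q(G)$, the CIG is $G$, while for every $d\ge0$ the window graph is complete on each connected component of $G$. Moreover, $\inf_d\|\Omega_d^{(ij)}\|_F>0$ for all $i,j$ in the same component.

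(b) Under (A1), the set $\{d:\Omega_d^{(ij)}=0\}$ is eventually periodic. Conversely, every eventually periodic set arises in this way from a non-edge of some series satisfying (A1). $\bullet$

*Remark 2.* For generic autoregressions, the support rule is therefore correct only when the graph is a disjoint union of cliques. The estimation bounds of [1] concern $\Omega_d$ itself and are not contradicted. However, their sparsity assumption on $\Omega_d$ does not follow from sparsity of the CIG. Also, a window graph that stops changing with $d$ need not be correct. $\square$

Although a non-edge need not give a zero block, it always gives a block of low rank.

*Theorem 3 (Graph Recovery).* Assume (A1).

(a) If $\{i,j\}\notin\mathcal E$, then $\operatorname{rank}\Omega_d^{(ij)}\le r$ for all $d$. Consequently, the rank rule returns $\mathcal E$ whenever $d\ge\lfloor5r/2\rfloor$.

(b) The rectangular rule returns $\mathcal E$, so $d=2r$ suffices to identify the graph.

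(c) For every $r\ge1$, there are two three-node series satisfying (A1) that have different CIGs and identical window distributions for all $d<2r$. $\bullet$

Theorems 2 and 3 are proved in Appendix B. Together with Theorem 1, they show that a zero block certifies a non-edge at delays that are too short to identify the graph in general.

Exact ranks are sensitive to perturbation, so we also give a quantitative statement.

*Theorem 4 (Stability).* Under (A1), for every pair of nodes, every $m\ge1$ and every $\theta\in[0,1)$,
$$\Big|\#\{k:\sigma_k>\theta\}-m\operatorname{meas}\{f\in[0,1]:\rho_{ij}(f)>\theta\}\Big|\le2r.\tag{6}$$
In particular,
$$\Big|\frac1m\sum_{k=1}^m\sigma_k^2-\int_0^1\rho_{ij}^2(f)\,df\Big|\le\frac{2r}{m}.\tag{7}$$
Suppose also that $(1-\epsilon)T_m\preceq\hat T\preceq(1+\epsilon)T_m$ with $0\le\epsilon<1$. Then the canonical partial correlations of $\hat T$ satisfy
$$|\hat\sigma_k-\sigma_k|\le\operatorname{artanh}\epsilon.\quad\bullet\tag{8}$$

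*Remark 3.* Suppose that every edge has partial coherence above $\theta$ on a set of frequencies of measure at least $\beta$, and take $m>3r/\beta$. Then $\sigma_{r+1}>\theta$ on edges and $\sigma_{r+1}=0$ on non-edges. Thresholding $\hat\sigma_{r+1}$ at $\theta/2$ recovers $\mathcal E$ as soon as $\operatorname{artanh}\epsilon<\theta/2$. The required delay does not grow as poles or zeros approach the unit circle. $\square$

Finally we consider long-range dependence.

*Theorem 5 (Long Memory).* Let $u$ satisfy (A1), with PSD $S_u$.

(a) Let $S=\omega S_u$, where $\omega$ is any scalar PSD that is positive almost everywhere. This includes (4) with equal $\delta_k$. For every $d$, edges have $\dim\ker\Omega_d^{(ij)}\le2r$ and non-edges have $\operatorname{rank}\Omega_d^{(ij)}\le r$.

(b) If $u$ in (a) is VAR$(q)$, both bounds may be replaced by $2q$, regardless of $p$. Thus $\mathcal E\subseteq\mathcal E_d$ for $d\ge2q$. This inclusion can fail at $d=2q-1$, even when $\omega=1$.

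(c) For every $d_0$, there is a model (4) with $u$ white, so that $r=0$, in which $\{1,2\}\in\mathcal E$ but $\Omega_d^{(12)}=0$ for all $d\le d_0$.

(d) For every fixed model (4), the left side of (7) is $\mathcal O(m^{-1}\log^2m)$. Hence the averaging rule returns $\mathcal E$ for all sufficiently large $d$. $\bullet$

Theorems 4 and 5 are proved in Appendix C.

## VI. CONCLUSION

For series of state dimension $r$, the question of [1] has a three-part answer. The support rule is guaranteed to retain every edge exactly when $d\ge\lfloor3r/2\rfloor$. No delay guarantees that it excludes the non-edges. The full graph is identifiable exactly when $d\ge2r$, and rank conditions recover it.

These results concern population covariances and their perturbations; we have not derived sample complexity bounds. We also leave two questions open. The first is whether the nullity bound $2r$ in Theorem 5(a) can be lowered. The second is whether unequal memory parameters admit a threshold depending on both $p$ and $r$, since the number of nodes in Theorem 5(c) is allowed to grow with $d_0$.

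## APPENDIX A: PROOF OF THEOREM 1

*Proof of (a).* Fix an edge $\{i,j\}$.

*Step 1: Paths.* A *path of length $n$* consists of states $v_t=(\alpha_t,\beta_t)\in\mathbb R^{2r}$, $0\le t\le n$, and inputs $y_t\in\mathbb R^p$, $1\le t\le n$, such that for $1\le t\le n$,
$$\begin{gathered}\alpha_t=A\alpha_{t-1}+By_t,\qquad\beta_{t-1}=A^\top\beta_t+C^\top y_t,\\ [y_t]_i=0,\qquad C\alpha_{t-1}+R(0)y_t+B^\top\beta_t\in\mathbb Re_j.\end{gathered}\tag{9}$$
Paths of a given length form a vector space. Paths with matching endpoints can be concatenated, and a path can be padded with zeros at a zero endpoint.

Let $\mathcal K_n$ be the space of paths of length $n$ with $\alpha_0=0$ and $\beta_n=0$. Such a path is determined by its inputs. By (3), the last expression in (9) then equals $\sum_{s=1}^nR(t-s)y_s$. So the inputs are exactly the vectors $y$ that vanish on node $i$ and for which $T_ny$ is supported on node $j$. If $c\in\mathbb R^n$ is the node-$j$ part of $T_ny$, the node-$i$ part of $y$ is $\Omega_{n-1}^{(ij)}c$. Hence, for every $n\ge1$,
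$$\dim\mathcal K_n=\dim\ker\Omega_{n-1}^{(ij)}\le n.\tag{10}$$

*Step 2: Endpoints determine a path.* A path from $0$ to $0$ can be padded indefinitely in both directions. Its inputs therefore satisfy $\sum_sR(t-s)y_s\in\mathbb Re_j$ for all $t\in\mathbb Z$. Since $\{i,j\}$ is an edge, Lemma 1 forces $y=0$, and then all states vanish. Thus two paths with the same length and the same endpoints coincide.

*Step 3: Two subspaces.* Let $\mathcal D_n$ be the space of initial states of length-$n$ paths that end at $0$. Let $\mathcal F_n$ be the space of final states of length-$n$ paths that start at $0$.

Both sequences increase with $n$, and each term determines the next. So each sequence is constant from its first repetition onward. Denoting the limits by $\mathcal D$ and $\mathcal F$, we have $\mathcal D_n=\mathcal D$ for $n\ge\dim\mathcal D$, and likewise for $\mathcal F$.

A state in $\mathcal D\cap\mathcal F$ lies on a path from $0$ to $0$. By Step 2, $\mathcal D\cap\mathcal F=\{0\}$. Set
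$$\mu=\min(\dim\mathcal D,\dim\mathcal F),\qquad N=\max(\dim\mathcal D,\dim\mathcal F).$$

*Step 4: A bound for small $\mu$.* On $\mathcal K_m$, the initial state lies in $\{0\}\times\mathbb R^r$. By Step 2, the paths with initial state zero are mapped injectively into $\mathcal F$ by their final state. So $\dim\mathcal K_m\le r+\dim\mathcal F$. Exchanging the two ends gives $\dim\mathcal K_m\le r+\dim\mathcal D$. Therefore
$$\dim\mathcal K_m\le r+\mu.\tag{11}$$

*Step 5: A bound for large $\mu$.* Let $\mathcal K'\subseteq\mathcal K_m$ consist of the paths with $v_0\in\mathcal D\oplus\mathcal F$. Its codimension is at most $2r-N-\mu$. We claim that $\dim\mathcal K'\le N$. For $m\le N$ this follows from (10), so assume $m>N$.

Take a path in $\mathcal K'$ and write $v_0=v'+v''$, with $v'\in\mathcal D$ and $v''\in\mathcal F$. Subtract a length-$m$ path from $v'$ to $0$, and prepend a length-$N$ path from $0$ to $v''$. The result is a path of length $N+m$ from $0$ to $v_m$, whose state at time $N$ is $v''$. In particular, $v_m\in\mathcal F$.

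There is a second path with this length and these endpoints. It stays at $0$ for $m$ steps and then reaches $v_m$ in $N$ steps. By Step 2 the two paths coincide, so $v''=0$ and $v_0\in\mathcal D$.

Now add a length-$N$ path from $v_0$ to $0$ and a length-$N$ path from $0$ to $v_m$. The sum has the same endpoints as the original path, so it belongs to $\mathcal K_N$. We have shortened the window without changing the endpoints. Since endpoints determine paths, (10) gives $\dim\mathcal K'\le\dim\mathcal K_N\le N$. (If $N=0$, both endpoints vanish and $\mathcal K'=\{0\}$.) This proves the claim, and hence
$$\dim\mathcal K_m\le2r-\mu.\tag{12}$$

Adding (11) and (12) gives $2\dim\mathcal K_m\le3r$, which is (5). If $d\ge\lfloor3r/2\rfloor$, the nullity is less than $m$, so the block is nonzero. $\blacksquare$

*Proof of (b).* If $m\le r$, take $x_1(t)=x_2(t-r)+n(t)$, with $x_2,x_3,n$ independent white noises. The three windows are independent, and $\rho_{12}$ is a positive constant.

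Otherwise $m=r+h$ with $1\le h\le r/2$. Put $\lambda=1/8$ and
$$Q=1-\lambda w^h-\lambda w^r,\qquad P=1-\lambda^2-\lambda w^r,\qquad\chi=w^h-\lambda.$$
Then $\lambda\chi-P=-Q$, and $|Q|\ge3/4$ on the closed unit disk.

Factor $P=P_1P_2$ over the reals, with both degrees at most $r-h$. If $r=2h$, use the difference of two squares. If $r>2h$, let $P_1$ be a real factor whose degree is the even member of $\{h,h+1\}$. Define
$$G(w)=\frac{w^h}{Q}\begin{pmatrix}\chi&P_2\\P_1&\lambda\end{pmatrix},\qquad g(w)=\frac{\lambda w^h}{Q}.$$
We have $\det G=-w^{2h}/Q$. Every minor of $G$ is thus finite at infinity and has denominator dividing $Q$. So $G$ has McMillan degree at most $r$.

Place $G$ in rows $(1,3)$ and columns $(2,3)$ of an otherwise zero $3\times3$ matrix $\tilde G$, and set
$$S(w)=\operatorname{diag}(M,M,1)+\tilde G(w)+\tilde G(1/w)^\top.$$
On the circle $|g|\le1/6$, so $S_{33}\ge2/3$. For large $M$, we therefore have $S\succ0$, and (A1) holds.

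Let $E=\operatorname{diag}(0,1)$. The submatrix of $S$ in rows $(1,3)$ and columns $(2,3)$ is $F=G+(1+g(1/w))E$. Using $g(1/w)=\lambda/(\chi-\lambda w^{h-r})$, we obtain
$$\det F=\frac{w^h}{Q(w)}\big(\chi\,g(1/w)-\lambda\big)=\frac{\lambda^2w^{h-r}}{Q(w)Q(1/w)}.$$
This never vanishes on the circle. By Cramer's rule, $\rho_{12}(f)>0$ for all $f$.

It remains to examine the window. As formal power series at $w=0$,
$$G=\Delta+\frac{w^h}{\lambda-w^h}E,\qquad\Delta=\begin{pmatrix}\chi\\P_1\end{pmatrix}\frac{w^h}{Q\chi}\begin{pmatrix}\chi&P_2\end{pmatrix},$$
and $1+g(w)=(1-\lambda w^h)^{-1}+\mathcal O(w^m)$. For $\tau\in\mathbb Z$, let $\ell(\tau)=\lambda^{-\tau/h}$ if $h$ divides $\tau$, and $\ell(\tau)=0$ otherwise. The two expansions show that the Fourier coefficients of $F$ satisfy
$$F_\tau=\Delta_\tau+\ell(\tau)E,\qquad|\tau|<m,$$
where $\Delta_\tau$ denotes the Taylor coefficient and $\Delta_\tau=0$ for $\tau<0$.

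Lower triangular Toeplitz matrices multiply like power series. So $[\Delta_{t-s}]$ factors through the scalar Toeplitz matrix of $w^h/(Q\chi)$, which has rank $m-h$. The matrix $[\ell(t-s)]$ has rank one on each residue class modulo $h$, and hence has rank $h$. Consequently, $\operatorname{rank}T_m(F)\le m$.

But $T_m(F)$ contains the invertible $m\times m$ block $T_m(S_{33})$. Its Schur complement must therefore vanish. That complement is the conditional cross-covariance of windows 1 and 2 given window 3, so $\Omega_d^{(12)}=0$. $\blacksquare$

## APPENDIX B: PROOFS OF THEOREMS 2 AND 3

Write $S^{-1}=\sum_\tau K(\tau)w^\tau$. By Sec. III-B,
$$K(\tau)=\tilde C\tilde A^{\tau-1}\tilde B,\qquad\tau\ge1,\tag{13}$$
with $\tilde A$ stable and of size $r$. The operator $K=[K(t-s)]$ on $\ell^2(\mathbb Z;\mathbb R^p)$ is bounded, positive and invertible. Let $W=\{0,\dots,m-1\}$ and $O=\mathbb Z\setminus W$. Block inversion gives
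$$\Omega_d=K_{WW}-K_{WO}K_{OO}^{-1}K_{OW}.\tag{14}$$

*Proof of Theorem 2(a).* Almost every model has CIG $G$, since each additional non-edge imposes a nontrivial linear constraint. Different components of $G$ are independent, so the blocks between them vanish.

Let $i\ne j$ lie in one component. The entry of $\Omega_d$ joining $x_i(d)$ and $x_j(d)$ is real analytic on the connected set $\mathcal P_q(G)$. We show that it is not identically zero. With $A_G$ the adjacency matrix, take
$$S^{-1}=I-\frac1{4p}(I+A_G)(1+w+w^{-1}).$$
Then $K=I-N$, where $N$ has nonnegative entries and $\|N\|\le3/4$. By (14),
$$\Omega_d=I-N_{WW}-\sum_{l\ge0}N_{WO}N_{OO}^{\,l}N_{OW}.$$
Consider the walk that steps from $(i,d)$ to $(i,d+1)$, follows $G$ to $(j,d+1)$, and returns to $(j,d)$. It contributes a positive term to the sum, so the entry in question is strictly negative.

The zero set of this entry therefore has measure zero. Take the countable union over $d,i,j$. Finally, for $d\ge q$, the diagonal block of $\Omega_d$ at time $d$ is the inverse innovation covariance. It does not depend on $d$, which proves the assertion about the infimum. $\blacksquare$

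*Proof of Theorem 2(b).* Define $\Psi:\ell^2(O;\mathbb R^p)\to\mathbb R^{2r}$ by
$$\Psi y=\Big(\sum_{k\ge0}\tilde A^k\tilde By_{-1-k},\ \sum_{k\ge0}(\tilde A^\top)^k\tilde C^\top y_{m+k}\Big).$$
By (13), we have $K_{WO}=U\Psi$ and $K_{OO}=K^\circ+\Psi^\top M_m\Psi$. Here $K^\circ$ is the direct sum of the restrictions of $K$ to the two half-lines, the block rows of $U$ are
$$U_t=\big[\tilde C\tilde A^t,\ \tilde B^\top(\tilde A^\top)^{m-1-t}\big],\qquad\text{and}\qquad M_m=\begin{pmatrix}0&(\tilde A^\top)^m\\\tilde A^m&0\end{pmatrix}.$$
The matrix $\Lambda=\Psi(K^\circ)^{-1}\Psi^\top$ does not depend on $m$. Since $K_{OO}$ is invertible, $D_m=\det(I+\Lambda M_m)\ne0$. Woodbury's identity turns (14) into
$$\Omega_d=K_{WW}-U(I+\Lambda M_m)^{-1}\Lambda U^\top.$$

For $t>s$, the quantity $D_m[\Omega_d^{(ij)}]_{ts}$ is therefore a fixed polynomial in the entries of $\tilde A^s$, $\tilde A^{t-s-1}$ and $\tilde A^{m-1-t}$. These three exponents sum to $m-2$, so summing its square over $t>s$ gives a finite sum of convolutions. The cases $t<s$ and $t=s$ are handled in the same way.

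Linear recurrence sequences are closed under sums, products and convolutions. Hence $D_m^2\|\Omega_d^{(ij)}\|_F^2$ is a linear recurrence sequence. By the Skolem–Mahler–Lech theorem [17], the zero set of a real linear recurrence sequence is eventually periodic.

For the converse, let $\mathcal S$ be eventually periodic with period $k$, and let $\Pi$ be the cyclic shift on $\mathbb R^k$. Choose $b\in\{0,1\}^k$ so that, for all large $d$, we have $b^\top\Pi^{d+2}e_1=0$ iff $d\in\mathcal S$.

Let $z(t)=\xi(t)+\frac12\Pi\xi(t-1)$, where $\xi$ is standard white noise in $\mathbb R^k$. The components of $\Pi^{-t}z(t)$ are independent copies of a scalar MA(1) series, whose partial autocorrelations never vanish [18]. Thus
$$\operatorname{Cov}\big(z(d+1),z(-1)\mid z(0),\dots,z(d)\big)=\kappa_d\Pi^{d+2},\qquad\kappa_d\ne0.$$

Let $z'$ be an independent scalar autoregression of unit variance. Its partial autocorrelations $a_l$ may be any finitely supported sequence in $(-1,1)$. The corresponding conditional covariance is
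$$\kappa'_d=a_{d+2}\prod_{l\le d+1}(1-a_l^2).$$
Solving recursively for the $a_l$ shows that, for a sufficiently large constant $M$, we can make $(M\kappa'_d)$ any prescribed finitely supported sequence.

Take as nodes the components of $z$, the series $z'$, and
$$\begin{aligned}x_1(t)&=z_1(t-1)+z'(t-1)+n_1(t),\\x_2(t)&=b^\top z(t+1)+Mz'(t+1)+n_2(t),\end{aligned}$$
where $n_1,n_2$ are further independent white noises. This series satisfies (A1) for some $r$, and $\{1,2\}\notin\mathcal E$.

Given the other windows, the only possibly nonzero cross-covariance between windows 1 and 2 is that of $x_1(0)$ and $x_2(d)$. It equals $\kappa_db^\top\Pi^{d+2}e_1+M\kappa'_d$. Choose the second term to correct the finitely many exceptional delays. The zero set is then exactly $\mathcal S$. $\blacksquare$

The next lemma allows a scalar weight, so that it also applies to Theorem 5.

*Lemma 2.* Let $S=\omega S_u$ be as in Theorem 5(a). Let $\mathcal C_j$ be the space of real polynomials $c$ of degree less than $m$ for which $S_u^{-1}e_jc$ is also a polynomial of degree less than $m$. Then
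$$\Omega_d^{(ij)}\,T_m(\omega)\,c=[S_u^{-1}]_{ij}\,c,\qquad c\in\mathcal C_j,\tag{15}$$
where the right side is read as a coefficient vector. Moreover, $\dim\mathcal C_j\ge m-\nu_j$, where the numbers $\nu_j\le2r$ do not depend on $m$, and $\nu_i+\nu_j\le2r$ for every non-edge. $\bullet$

*Proof.* For $y=S_u^{-1}e_jc$, we have $Sy=\omega ce_j$. So $T_m(S)y$ is supported on node $j$, where it equals $T_m(\omega)c$. Multiply by $\Omega_d$ and read off node $i$ to get (15).

Now apply (13) to $S_u$, and let
$$\mathcal R_j=\operatorname{span}\{\tilde A^k\tilde Be_j:k\ge0\},\qquad\mathcal L_j=\operatorname{span}\{(\tilde A^\top)^k\tilde C^\top e_j:k\ge0\}.$$
The coefficients of $S_u^{-1}e_jc$ outside $W$ vanish if
$$\sum_sc_s\tilde A^{m-1-s}\tilde Be_j=0\qquad\text{and}\qquad\sum_sc_s(\tilde A^\top)^s\tilde C^\top e_j=0.$$
These are at most $\nu_j:=\dim\mathcal R_j+\dim\mathcal L_j\le2r$ independent conditions. For a non-edge, (13) gives $\mathcal L_i\perp\mathcal R_j$ and $\mathcal L_j\perp\mathcal R_i$ in $\mathbb R^r$. Hence $\nu_i+\nu_j\le2r$. $\blacksquare$

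*Proof of Theorem 3.* (a) Take $\omega=1$ in Lemma 2. For a non-edge, (15) gives $\operatorname{rank}\Omega_d^{(ij)}\le\nu_j$. By transposition the rank is also at most $\nu_i$, so it is at most $r$. For an edge and $d\ge\lfloor5r/2\rfloor$, Theorem 1 gives rank at least $d+1-\lfloor3r/2\rfloor\ge r+1$.

(b) For a non-edge we may assume $\nu_j\le r$. With $m=r+1$, Lemma 2 supplies a nonzero $c\in\mathcal C_j$. The polynomial $y=S^{-1}e_jc$ vanishes on node $i$ and satisfies $Sy=ce_j$. It is therefore a nonzero null vector of $H^{(ij)}$.

Conversely, suppose $H^{(ij)}y=0$ with $y\ne0$, and extend $y$ by zero on node $i$. For $t>r$, (3) gives $\sum_sR(t-s)y_s=CA^{t-r-1}\alpha$ for a fixed vector $\alpha$. The components other than $j$ vanish for $t=r+1,\dots,2r$. By the Cayley–Hamilton theorem, they vanish for all $t>r$. The same argument applies to $t<0$. Lemma 1 now shows that $\{i,j\}\notin\mathcal E$.

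(c) For $a\in\{0,\frac12\}$, let $g_a=w^r/(1-aw^r)$ and
$$S_a=\begin{pmatrix}10&1&g_a\\1&10&g_a\\\bar g_a&\bar g_a&1\end{pmatrix}.$$
Since $|g_a|\le2$ and $g_a$ has degree $r$, both PSDs satisfy (A1). Their covariances agree at all lags below $2r$. The conditional cross-spectrum of nodes 1 and 2 is $1-|g_a|^2$, which vanishes identically only for $a=0$. $\blacksquare$

## APPENDIX C: PROOFS OF THEOREMS 4 AND 5

*Proof of Theorem 4.* Call a Hermitian matrix *$r$-balanced* if it has at most $r$ positive and at most $r$ negative eigenvalues. For $|\zeta|=1$, define the block matrix
$$[P_\zeta]_{ts}=\sum_{l\in\mathbb Z}R(t-s+lm)\zeta^l,\qquad0\le t,s<m.$$
The vectors $m^{-1/2}(w^{-s})_s$ with $w^m=\zeta$ form an orthonormal basis of $\mathbb C^m$. In this basis, applied at every node, $P_\zeta$ is the direct sum of the matrices $S(w)$. So $P_\zeta\succ0$, and its canonical partial correlations are the values of $\rho_{ij}$ at these $m$ points.

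By (3), $P_\zeta-T_m=X+X^H$, where
$$X_{ts}=CA^t\,\zeta(I-\zeta A^m)^{-1}A^{m-1-s}B.$$
The matrix $X$ has rank at most $r$, and the quadratic form of $X+X^H$ vanishes on $\ker X$. Hence $P_\zeta-T_m$ is $r$-balanced. Simultaneous diagonalization by congruence shows that $T_m^{-1}-P_\zeta^{-1}$ is also $r$-balanced, and so are its principal submatrices.

Let $Z$ be the principal submatrix on nodes $i,j$ of either inverse, and let $J=\operatorname{diag}(I_m,-I_m)$. By (1), the matrix
$$\Phi_\theta(Z)=(1+\theta)Z-(1-\theta)JZJ$$
is congruent to one with eigenvalues $\theta\pm\sigma_k$. Its number of negative eigenvalues is thus the number of canonical partial correlations above $\theta$.

The difference between the two matrices $\Phi_\theta(Z)$ is a sum of two $r$-balanced matrices. So the two counts differ by at most $2r$. Averaging over $\zeta$ gives (6), and integrating (6) against $2\theta\,d\theta$ gives (7).

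For (8), note that the $m$ largest generalized eigenvalues of $(Z,JZJ)$ are
$$\frac{1+\sigma_k}{1-\sigma_k}=\exp(2\operatorname{artanh}\sigma_k).$$
The hypothesis gives $Z/(1+\epsilon)\preceq\hat Z\preceq Z/(1-\epsilon)$. By the min–max principle, each generalized eigenvalue changes by a factor of at most $(1+\epsilon)/(1-\epsilon)$. Therefore
$$|\hat\sigma_k-\sigma_k|\le|\operatorname{artanh}\hat\sigma_k-\operatorname{artanh}\sigma_k|\le\operatorname{artanh}\epsilon.\quad\blacksquare$$

*Proof of Theorem 5(a).* The matrix $T_m(\omega)$ is invertible. For an edge, the right side of (15) is injective in $c$, so the rank is at least $m-\nu_j\ge m-2r$. For a non-edge it is zero, so the rank is at most $\min(\nu_i,\nu_j)\le r$. $\blacksquare$

*Proof of Theorem 5(b).* For a VAR$(q)$ model, $\mathcal C_j$ contains every polynomial supported on $\{q,\dots,m-1-q\}$. Its codimension is at most $2q$, and (15) gives both bounds.

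For sharpness, let $v(t)$ be white with the positive definite precision matrix
$$\Theta=\begin{pmatrix}4&1&1&1\\1&4&1&1\\1&1&1&0\\1&1&0&1\end{pmatrix},$$
and put $x(t)=(v_1(t),v_2(t),v_3(t+q),v_4(t-q))^\top$. Since $\Theta_{34}=0$, the inverse PSD has degree $q$. Since $\Theta_{12}\ne0$, the pair $\{1,2\}$ is an edge.

For each $t$ in a window of length $2q$, exactly one of $v_3(t)$ and $v_4(t)$ is unobserved. Marginalizing it changes the $(1,2)$ precision entry to $1-1=0$. Different $v(t)$ are independent, so $\Omega_{2q-1}^{(12)}=0$. $\blacksquare$

*Proof of Theorem 5(c).* Let $\xi$ be a unit scalar white noise. Let $Q_n(a,b)$ be the cross-covariance of the length-$n$ windows of $(1-L)^{-a}\xi$ and $(1-L)^{-b}\xi$. By Gauss's hypergeometric summation, its entry at lag $\tau\ge0$ is
$$\sum_{l\ge0}\frac{(a)_{l+\tau}(b)_l}{(l+\tau)!\,l!}=\frac{\Gamma(1-a-b)}{\Gamma(1-a)\Gamma(1-b)}\,\frac{(a)_\tau}{(1-b)_\tau},$$
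where $(a)_\tau$ is the rising factorial. For negative lags, exchange $a$ and $b$. Put
$$Y_n(\delta)=Q_n(\tfrac14,\delta)\,Q_n(\delta,\delta)^{-1}\,Q_n(\delta,\tfrac14),\qquad0<\delta<\tfrac12.$$

Every entry of $Y_n$ is a rational function of $\delta$ multiplied by $\Gamma(\frac34-\delta)^2/\Gamma(1-2\delta)$. This last factor has infinitely many poles, so it is not rational. Hence the constant function $1$ is not a linear combination of entries of $Y_1,\dots,Y_{d_0+1}$.

By finite-dimensional duality, $(0,\dots,0,1)$ lies in the span of the vectors $(Y_1(\delta),\dots,Y_{d_0+1}(\delta),1)$. That is, there are $\delta_3,\dots,\delta_p\in(0,\frac12)$ and real numbers $c_3,\dots,c_p$ such that
$$\sum_{k\ge3}c_k=1,\qquad\sum_{k\ge3}c_kY_n(\delta_k)=0\quad\text{for }n\le d_0+1.$$

Set $\delta_1=\delta_2=\frac14$. Let $u$ be white with covariance $\Sigma$, where the block on nodes $3,\dots,p$ is the identity, $\Sigma_{1k}=1$ and $\Sigma_{2k}=c_k$ for $k\ge3$, and $\Sigma_{12}=0$. Take $\Sigma_{11}=\Sigma_{22}$ large enough that $\Sigma\succ0$.

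The conditional covariance of $u_1$ and $u_2$ given the other components is $-\sum_kc_k=-1$. So $\{1,2\}\in\mathcal E$. The conditional cross-covariance of the length-$n$ windows of $x_1$ and $x_2$ is $-\sum_kc_kY_n(\delta_k)$, which is zero for all $n\le d_0+1$. $\blacksquare$

*Proof of Theorem 5(d).* Implied constants may depend on the model. If $\mu_\delta$ is the Beta$(\delta,1-\delta)$ distribution, then
$$(1-w)^{-\delta}=\int_0^1\frac{d\mu_\delta(s)}{1-sw}.$$
The map $s\mapsto(1-sw)^{-1}$, with values in $L^2$ of the circle, is analytic for $|s|<1$. Its norm is $(1-|s|^2)^{-1/2}$.

Let $I_k=[1-2^{-k},1-2^{-k-1}]$, $k\ge0$, so that $\mu_\delta(I_k)=\mathcal O(2^{-k(1-\delta)})$. On the disk of radius $2^{-k-1}$ about the midpoint of $I_k$, the norm above is $\mathcal O(2^{k/2})$. The Taylor polynomial of degree $2n-1$ therefore has error $\mathcal O(4^{-n}2^{k/2})$ on $I_k$.

For $k<n$, apply the $n$-point Gaussian quadrature for $\mu_\delta$ restricted to $I_k$. Discard the remaining intervals. This gives a stable rational filter $g_\delta$ of degree at most $n^2$, with
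$$\|g_\delta-(1-w)^{-\delta}\|_{L^2}=\mathcal O\big(2^{-n(1/2-\delta)}\big).$$
The quadrature weights are positive, so $\operatorname{Re}g_\delta>0$ on the circle.

Choose $n=\mathcal O(\log m)$ so that these errors are at most $m^{-3}$ for all $\delta_k$. Set $x'_k=g_{\delta_k}(L)u_k$. The series $x'$ satisfies (A1) with state dimension at most $r+pn^2$. It has exactly the same partial coherences as $u$ and $x$.

By the Cauchy–Schwarz inequality, the covariances of $x$ and $x'$ differ by $\mathcal O(m^{-3})$, uniformly in the lag. Their window covariances thus differ by $\mathcal O(m^{-2})$ in operator norm. The PSD of $x$ is bounded below by a positive multiple of the identity, so (8) applies with $\epsilon=\mathcal O(m^{-2})$. Combining this with (7) for $x'$ gives the bound $\mathcal O(m^{-1}\log^2m)$.

For large $m$, the threshold $m^{-1/2}$ exceeds this error and is smaller than half of every nonzero $\int_0^1\rho_{ij}^2\,df$. The averaging rule then returns $\mathcal E$. $\blacksquare$
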